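# Minimax Dynamic Regret on Every Interval in Adversarial MDPs with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes [MDPs] with $S$ states, $A$ actions, $H$ stages and unknown transitions. An oblivious adversary chooses the rewards, which are revealed after each episode. Tiapkin, Chzhen and Stoltz (2025) obtained a regret of $\tilde O(\sqrt{H^7SAT})$ against the best fixed policy over $T$ episodes, and the leading term has since been reduced to $\sqrt{H^3SAT}$. We prove a stronger guarantee under the same assumptions. On every interval $I$ of episodes, and against every sequence of policies with at most $K$ switches or with path length at most $K$, a single algorithm has regret
$$\tilde O\big(\sqrt{H^3SA|I|}+H\sqrt{K|I|}\big).$$
There is no lower-order term, and both terms are minimax optimal up to logarithms. The algorithm runs a black-box online linear optimization strategy on subsamples of its data. During an episode, it writes each observed transition into these data before choosing its next action.

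## 1 Introduction

In an adversarial MDP, the transition kernels are fixed but unknown, while the rewards change arbitrarily between episodes. With full information, the method of Rosenberg and Mansour (2019) has regret $\tilde O(H^2S\sqrt{AT})$. Its confidence sets cost a factor $\sqrt S$ that is absent from the lower bound $\Omega(\sqrt{H^3SAT})$. Tiapkin et al. (2025) removed this factor, with a regret of $\tilde O(\sqrt{H^7SAT})$. Li and Tsuchiya (2026) and Zhang (2026) then matched the lower bound, up to logarithms, for large $T$.

These results compare the learner with one policy over the whole horizon. When rewards change, this benchmark can be weak, since every fixed policy may be poor. One would like to compete with changing policies, and to do so on every interval of episodes. The existing bounds against changing policies rely on confidence sets and pay the factor $\sqrt S$ again.

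We show that this factor is unnecessary. Not knowing the transitions adds $\tilde O(\sqrt{H^3SA|I|})$ to the regret on an interval $I$, however often the benchmark changes. In particular, *the learner can compete with $HSA$ changes of policy at the minimax rate of stochastic MDPs.*

**Contributions.** i) We introduce an algorithm, `SPLICE`, whose regret is $\tilde O(\sqrt{H^3SA|I|}+H\sqrt{K|I|})$ simultaneously for all intervals $I$ and budgets of change $K$. ii) We thereby determine the minimax dynamic regret in $H,S,A,T$ and $K$, up to logarithms. iii) We transfer the performance of an arbitrary online planner from an empirical model to the true MDP. Earlier transfers of this kind required the policy at a stage to be computed from the later stages only.

**Notation.** We write $[n]=\{1,\dots,n\}$. An interval is a nonempty set of consecutive integers. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms. Given a confidence parameter $\delta\in(0,1)$, we set
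$$N=HSA,\qquad L=8\ln(2NT/\delta).$$

### 1.1 Related work

All rates are translated into our notation, in which each stage has $S$ states.

**Static regret.** Zimin and Neu (2013) solved the case of known transitions by online linear optimization [OLO] over occupancy measures. For unknown transitions, Tiapkin et al. (2025) restart policy optimization in epochs and use the profile-counting argument of Zhang et al. (2024). We keep both the restarts and the profiles. Schlisselberg et al. (2026) improved this approach to a leading term $\sqrt{H^4SAT}$. The optimal leading terms of Li and Tsuchiya (2026) and Zhang (2026) hold even under bandit feedback.

**Dynamic regret.** Fei et al. (2020) analyzed policy optimization against changing policies. For known transitions, Zhao et al. (2022) obtained $\tilde O(H\sqrt{(1+K)T})$ against policies of path length $K$. Li et al. (2024a,b) treated unknown transitions in tabular and linear models, using confidence sets. Guarantees on every interval come from online learning (Daniely et al., 2015; Cutkosky, 2020).

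**Sources of the tools.** Inserting a test point into the training data is the principle of conformal prediction (Vovk et al., 2005). Choosing one sample from each pair, and measuring the information revealed about these choices, follows Steinke and Zakynthinou (2020). Subsampling is known to stabilize arbitrary algorithms (Soloff et al., 2024) and to protect adaptive analyses (Blanc, 2023). Lemma 7 was suggested by the area theorem for erasure channels (Ashikhmin et al., 2004). Our optimism uses empirical likelihood, as in Cappé et al. (2013), and early termination, as in Brafman and Tennenholtz (2002) and Cassel and Rosenberg (2024).

## 2 Problem Formulation

The setting is that of Tiapkin et al. (2025). The MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, an initial state $s_1$, and unknown kernels $P_1,\dots,P_{H-1}$. The rewards $r_{t,h}:\mathcal S\times\mathcal A\to[0,1]$ are fixed before the interaction starts. Each episode $t\in[T]$ proceeds as follows.

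1. The learner starts from $s_{t,1}=s_1$.
2. At each stage $h\in[H]$, it draws an action $a_{t,h}$ using everything observed so far. If $h<H$, it moves to $s_{t,h+1}\sim P_h(\cdot\mid s_{t,h},a_{t,h})$.
3. The functions $r_{t,1},\dots,r_{t,H}$ are revealed.

Let $V_t^\pi$ be the expected total reward of a Markov policy $\pi$ in episode $t$. Let $V_t$ be the learner's expected total reward in that episode, given the history $\mathcal F_{t-1}$ of the earlier episodes. If the learner commits to a Markov policy before the episode, then $V_t$ is the value of that policy.

Write $\|\pi-\pi'\|=\sum_h\max_s\|\pi_h(\cdot\mid s)-\pi'_h(\cdot\mid s)\|_1$. The regret on an interval $I\subseteq[T]$ with budget $K\ge0$ is
$$R_I(K)=\max\Big\{\sum_{t\in I}(V_t^{\pi_t}-V_t)\ :\ \sum_{t:\ t-1,\,t\in I}\min\{1,\|\pi_t-\pi_{t-1}\|\}\le K\Big\}.\tag{1}$$
The maximum covers all sequences of Markov policies with at most $K$ switches, and all those with path length at most $K$. The usual static regret is $R_{[T]}(0)$.

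**Additional notation.** A *row* is a triple $x=(h,s,a)$, so there are $N$ rows. For $h<H$ we write $P_x=P_h(\cdot\mid s,a)$ and $P_xv=\sum_{s'}P_x(s')v(s')$. Quantities that concern transitions are defined, and summed, only over rows with $h<H$. We work with the losses $c_t(x)=1-r_{t,h}(s,a)$ and put $C_t=H-V_t$.

## 3 Algorithm and Main Result

We describe the algorithm and then state its guarantee.

### 3.1 Algorithm `SPLICE`

The learner keeps a table of past transitions, on which it simulates an optimistic planner. At each stage it imitates a simulation that has reached its current state. That simulation moves on by reading one stored transition, and the learner overwrites this entry with the transition it really observes.

**Blocks and tables.** The next states observed after a row $x$ are stored in consecutive *blocks*. Block $\ell\ge1$ holds $6\cdot2^\ell$ states. It is split into two *halves*, each made of $2^\ell$ *slots* of three states. Block $0$ is a dummy block with one slot per half, filled with $s_1$.

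Let $\ell_t(x)$ be the number of genuine blocks completed before episode $t$, and let $m_t(x)=2^{\ell_t(x)}$. A *cell* is a pair $z=(x,\ell)$ with $0\le\ell\le\log_2T$. It is *active* in episode $t$ if $\ell_t(x)=\ell$. There are at most $N\min\{L,T\}$ cells.

At the start of each episode, the learner picks one half of each active block and permutes each slot. These choices are uniform and independent. We denote the choices of halves by $\sigma$ and the permutations by $\rho$. The first two states of each slot form the *table*
$$Y=(Y_{x,i,b}),\qquad i\in[m_t(x)],\quad b\in\{1,2\}.$$
The third state of a slot is its *spare*, and is not used in the episode.

A *selection* $\omega$ chooses an index $\omega_{x,i}\in\{1,2\}$ in each slot. It extracts from $Y$ the *sample* $y=Y[\omega]$, where $y_{x,i}=Y_{x,i,\omega_{x,i}}$.

**Epoch switching.** Each episode includes one simulation called the *test run*, defined below. Let $k_t(x)$ be the number of test runs before episode $t$ that visited $x$ while its current cell was active. The *halting rate* of $x$ is
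$$\gamma_t(x)=\min\Big\{1,\ \frac{2^{\lfloor k_t(x)/(200\,m_t(x))\rfloor}}{m_t(x)}\Big\}.$$
It equals $1$ when $\ell_t(x)=0$. An *epoch* is a maximal interval on which $(\ell_t,\gamma_t)$ is constant. The *profile* is the whole sequence $(\ell_t,\gamma_t)_{t\in[T]}$.

**Fact 1.** *There are at most $NL^2$ epochs and at most $\exp(NL^3)$ possible profiles.*

Indeed, $(\ell_t(x),\gamma_t(x))$ is lexicographically nondecreasing in $t$ and takes at most $(1+\log_2T)^2\le L^2$ values. Its evolution is determined by the number of episodes spent at each value.

**Plans.** We reweight samples by vectors from the compact convex set
$$\mathcal W_m=\Big\{\alpha\in(0,\infty)^m:\ \sum_i\alpha_i\le m,\ \ \prod_i\alpha_i\ge e^{-L}\Big\}.$$

**Fact 2.** *Every $\alpha\in\mathcal W_m$ satisfies $\sum_i\alpha_i\ge m-L$, $\ \sum_i(\sqrt{\alpha_i}-1)^2\le L$, and $\max_i\alpha_i\le3L$.*

This follows from $0\le(\sqrt u-1)^2\le u-1-\ln u$ and $L\ge2$.

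A *plan* consists of a Markov policy and of weights $\alpha_x\in\mathcal W_{m_t(x)}$. Together with a sample $y$, it generates a simulated trajectory. The trajectory starts at $s_1$ and draws its actions from the policy. After a row $x$ with $h<H$, it moves through slot $i$ to the state $y_{x,i}$ with probability
$$(1-\gamma_t(x))\,\alpha_{x,i}/m_t(x).$$
With the remaining probability it *halts* and incurs no further loss.

The *occupancy vector* of a plan lists the probabilities of visiting each row. Let $\mathcal Q(y)$ be the set of these vectors. For fixed $y$, it does not change during an epoch. It is compact and convex, because in the variables $q(x)$ and $F_x=q(x)\alpha_x$ the constraints are linear flow equations and the convex conditions $F_x\in q(x)\mathcal W_{m_t(x)}$.

**Within-epoch statement.** The planner is any strategy with the following property. Appendix A constructs one by standard methods.

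**Definition 3.** An OLO strategy receives a nonempty compact convex set $\mathcal Q\subset\mathbb R_+^N$ whose elements have mass at most $1$ at each stage. In round $t$ it picks $q_t\in\mathcal Q$ as a deterministic function of the past losses, which lie in $[0,1]^N$. It is *admissible* if, for every interval $J$ of its first $T$ rounds and all $u_t\in\mathcal Q$,
$$\sum_{t\in J}\langle q_t-u_t,c_t\rangle\lesssim L\sqrt{H|J|\Big(H+\sum_{t:\ t-1,\,t\in J}\|u_t-u_{t-1}\|_1\Big)}.$$

Let $q_t(y)$ be the output of this strategy on $\mathcal Q(y)$ after it has received the losses of the earlier episodes of the current epoch. Fix, by a deterministic rule, a plan with occupancy vector $q_t(y)$.

A *run* on a table $Y$ draws a uniform selection $\omega$ and simulates this plan for $y=Y[\omega]$. When it moves through slot $i$ of row $x$, we say that it *reads the entry* $(x,i,\omega_{x,i})$.

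> **Algorithm `SPLICE`.** For each episode $t=1,\dots,T$:
>
> 1. Draw a fresh table $Y$ from the active blocks. Perform one run on $Y$, the test run.
> 2. For $h=1,\dots,H$:
>    - Perform up to $NT$ independent runs on the current table. Accept the first one that is in state $s_{t,h}$ at stage $h$.
>    - Play the action of the accepted run at stage $h$. If no run was accepted, play a fixed action.
>    - If $h<H$, observe $s_{t,h+1}$. If the accepted run read an entry $j$ at stage $h$, set $Y_j\leftarrow s_{t,h+1}$.
> 3. Discard $Y$, store the real transitions in their blocks, update $k_t$, and observe the rewards.

Overwriting affects only the temporary table. A completed block is never modified.

### 3.2 Main Result

**Theorem 4 (Main theorem).** *Run `SPLICE` with an admissible OLO strategy. With probability at least $1-\delta$, simultaneously for all intervals $I\subseteq[T]$ and all $K\ge0$,*
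$$R_I(K)\ \lesssim\ L^3\sqrt{H^3SA\,|I|}+L\,H\sqrt{K\,|I|}.$$

*Proof.* Combine the decomposition (3) with Lemmas 6, 8 and 10. ∎

By the Hoeffding–Azuma inequality, the same bound holds with probability $1-2\delta$ when $V_t$ is replaced by the reward actually collected.

Both terms are necessary. The first is necessary by Domingues et al. (2021). Suppose that $A\ge2$, that $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d\le H/3$, and that $T\ge HSA$. They show that every history-dependent learner has expected static regret $\gtrsim\sqrt{H^3SAT}$ on some MDP with a fixed reward function. The second term comes from the classical lower bound for tracking experts.

**Proposition 5.** *Under these conditions, for every integer $0\le K\le T$ and every learner, there are an MDP and an oblivious reward sequence such that*
$$\mathbb E\,R_{[T]}(K)\gtrsim\sqrt{H^3SAT}+H\sqrt{KT}.$$

*Proof.* It suffices to obtain the second term for $K\ge1$. Take $K$ consecutive intervals of length $\tau=\lfloor T/K\rfloor$, with zero rewards afterwards. In these intervals let $r_{t,h}(s,a)=\mathbf 1\{a=\varepsilon_t\}$, where the $\varepsilon_t$ are independent and uniform on two fixed actions. The learner earns at most $H\tau/2$ per interval in expectation. By Khintchine's inequality, the better constant action earns at least $H\tau/2+(H/2)\sqrt{\tau/2}$. The total gap is at least $H\sqrt{KT}/4$. ∎

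**Comparison to Tiapkin et al. (2025).** The case $I=[T]$, $K=0$ of Theorem 4 improves their main theorem by a factor $H^2$, up to logarithms. The rate $\tilde O(\sqrt{H^3SA|I|})$ moreover holds on each interval and for every $K\le HSA$.

**Comparison to Li and Tsuchiya (2026) and Zhang (2026).** The optimal leading term for static regret is due to these works, which need only bandit feedback. Their guarantees concern $R_{[T]}(0)$ and have additive terms, of order $H^6S^3A^2\max\{SA,H\}$ in the first. Restarting them at $K$ equally spaced switching times, even if these were known, gives a bound of order $\sqrt{H^3SAKT}$.

**Comparison to Li et al. (2024a).** Their tabular dynamic regret bound adds a tracking term to the cost of confidence sets, which is $\tilde O(H^2S\sqrt{AT})$. For the benchmark (1), Theorem 4 reduces the latter cost by a factor $\sqrt{HS}$.

## 4 Proof of Theorem 4

Rounding $K$ up, we may assume $K\in\{0,\dots,T-1\}$. For each pair $(I,K)$, fix a maximizing sequence $(\pi_t)_{t\in I}$ in (1), and put $C_t^\star=H-V_t^{\pi_t}$. This sequence is deterministic because the adversary is oblivious.

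Cut $I$ at each change of epoch and wherever $\|\pi_t-\pi_{t-1}\|>1$. By Fact 1, this gives at most $NL^2+K$ *pieces*. In Section 4.3 we construct vectors $u_t(y)\in\mathcal Q(y)$ such that, within each piece,
$$\|u_t(y)-u_{t-1}(y)\|_1\le H\|\pi_t-\pi_{t-1}\|.\tag{2}$$

Let $\mathbb E_y$ denote the average over $(\sigma,\rho,\omega)$, with the blocks and the profile held fixed. Then $\bar q_t=\mathbb E_y\,q_t(y)$ is the occupancy vector of the test run given $\mathcal F_{t-1}$. We decompose
$$R_I(K)=\underbrace{\sum_{t\in I}\big(\mathbb E_y\langle u_t(y),c_t\rangle-C_t^\star\big)}_{\mathbf{(A)}}+\underbrace{\sum_{t\in I}\mathbb E_y\langle q_t(y)-u_t(y),c_t\rangle}_{\mathbf{(B)}}+\underbrace{\sum_{t\in I}\big(C_t-\langle\bar q_t,c_t\rangle\big)}_{\mathbf{(C)}}.\tag{3}$$

**The main difficulty.** Optimizing over occupancy vectors gives the right dependence on $H$ in $\mathbf{(B)}$. However, the policy followed after a row then depends on the data of that row, and may overfit them. The analyses of Tiapkin et al. (2025) and Schlisselberg et al. (2026) exclude this dependence.

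Overwriting deals with it by making the planner treat the real next state as a stored one. The three random choices turn this idea into a bound on $\mathbf{(C)}$. Selections make the probability of visiting a row insensitive to a typical entry. Spares provide independent transitions. Halves separate the errors of different rows, so that the union bound over profiles is paid once for all rows together.

### 4.1 Term (B): OLO Analysis

**Lemma 6.** $\mathbf{(B)}\lesssim L^2H\sqrt{N|I|}+LH\sqrt{K|I|}$.

*Proof.* Consider a piece $J$, and let $K_J$ be the path length of $(\pi_t)$ inside it. The law of $y$ is the same throughout $J$. For fixed $y$, the $q_t(y)$ are consecutive outputs of the OLO strategy on one set. By Definition 3 and (2), the piece contributes $\lesssim LH\sqrt{|J|(1+K_J)}$. Since $\sum_J(1+K_J)\le NL^2+2K$, the Cauchy–Schwarz inequality concludes. ∎

### 4.2 Additional Technical Concepts

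**Data drawn in advance.** We generate the interaction from independent i.i.d. sequences, one of law $P_x$ for each row. The $n$-th visit to $x$ reveals the $n$-th term of its sequence. Every cell $z$, whether or not it becomes active, then has two halves $D_z^0,D_z^1$. All these halves are independent, and we denote their collection by $D$.

Given $\mathcal F_{t-1}$, the law of episode $t$ is a function of $t$, the profile up to time $t$, and the active blocks. For a *fixed* profile, this function is defined for every value of $D$. We may therefore prove a bound for each fixed profile, take a union bound, and apply the result to the realized profile.

**Decoupling.** The next lemma concerns statistics that each concentrate over their own cell, but may depend arbitrarily on all other cells. Its proof is in Appendix C.

**Lemma 7.** *Let $D_z^b$, for $z\in[n]$ and $b\in\{0,1\}$, be independent, with $D_z^0$ and $D_z^1$ identically distributed. Let $\sigma$ be uniform on $\{0,1\}^n$ and let $\rho$ be an auxiliary variable. Assume that $D,\sigma,\rho$ are independent and finitely valued, and write $D^\sigma=(D_z^{\sigma_z})_z$. Let $G_1,\dots,G_n$ be real functions such that, for all fixed values of $\rho$ and of the other coordinates $d_{-z}$,*
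$$\mathbb E\exp G_z\big((D_z^0,d_{-z}),\rho\big)\le e^L.$$
*Let $\iota_z(D)$ be the least $u\ge0$ with $\mathbb P_{\sigma,\rho}\big(G_z(D^\sigma,\rho)>u\big)\le e^{-L}$. Then, for every $v>0$, with probability at least $1-e^{-v}$,*
$$\sum_z\iota_z(D)\le44L(n+v).$$

### 4.3 Term (A): Optimism

**Lemma 8.** *There are vectors $u_t(y)\in\mathcal Q(y)$ satisfying (2) such that, with probability at least $1-\delta/4$, we have $\mathbf{(A)}\le H$ for all $(I,K)$.*

We use a variant of the empirical-likelihood bound of Cappé et al. (2013), proved in Appendix B.

**Lemma 9.** *Let $X_1,\dots,X_m\ge0$ be i.i.d. with finite mean $\mu$. With probability at least $1-(m+1)e^{-L}$, some $\alpha\in\mathcal W_m$ satisfies $\frac1m\sum_i\alpha_iX_i\le\mu$.*

*Proof of Lemma 8.* Let $v_{t,h}(s)\ge0$ be the expected loss of $\pi_t$ in episode $t$, from state $s$ at stage $h$. These functions are deterministic.

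*Step 1: weights for each interval.* Draw $(\sigma,\rho,\omega)$ for all cells at once. Call the draw *good* if the following holds for all pairs $(I,K)$, all intervals $J'\subseteq I$, and all cells $(x,\ell)$ with $\ell\ge1$. With $m=2^\ell$ and $h$ the stage of $x$, the sample of the cell admits weights $\alpha_x^{J'}\in\mathcal W_m$ such that
$$\frac1m\sum_i\alpha^{J'}_{x,i}\sum_{t\in J'}v_{t,h+1}(y_{x,i})\le\sum_{t\in J'}P_xv_{t,h+1}.\tag{4}$$
If there are no such weights, or if $\ell=0$, set $\alpha_x^{J'}=(1,\dots,1)$.

For a fixed draw, the sample of a cell is i.i.d. There are at most $T^5$ triples $(I,K,J')$ and $NT$ cells. By Lemma 9, the draw is bad with probability at most $2NT^7e^{-L}\le\delta/(4T)$ over $D$. By Markov's inequality, with probability at least $1-\delta/4$ over $D$, the fraction of bad draws is at most $1/T$.

*Step 2: construction.* Fix a piece $J$ and a sample $y$. We define $u_t=u_t(y)$ as the occupancy vector of a plan $(\pi_t,\alpha_t)$, choosing the weights stage by stage. When we reach a row $x$, the numbers $u_t(x)$ for $t\in J$ are already determined.

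For $0\le\theta<u_t(x)$, let $J_t(\theta)$ be the maximal subinterval of $J$ that contains $t$ and on which $u_\cdot(x)>\theta$. Define
$$u_t(x)\,\alpha_{t,x}=\int_0^{u_t(x)}\alpha_x^{J_t(\theta)}\,d\theta,$$
with $\alpha_{t,x}=(1,\dots,1)$ if $u_t(x)=0$. By convexity, $\alpha_{t,x}\in\mathcal W_m$.

*Step 3: path length.* We have $J_t(\theta)=J_{t-1}(\theta)$ whenever $\theta<\min\{u_t(x),u_{t-1}(x)\}$. Hence
$$\tfrac1m\|u_t(x)\alpha_{t,x}-u_{t-1}(x)\alpha_{t-1,x}\|_1\le|u_t(x)-u_{t-1}(x)|.$$
Thus a transition does not increase the $\ell_1$ distance between the stagewise occupancies of the two plans. Choosing an action at stage $h$ increases it by at most $\max_s\|\pi_{t,h}(\cdot\mid s)-\pi_{t-1,h}(\cdot\mid s)\|_1$. Summing over stages proves (2).

*Step 4: losses.* Suppose the draw is good. For each $\theta$, sum (4) over the maximal intervals of $\{t\in J:u_t(x)>\theta\}$, and then integrate over $\theta$. This gives
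$$\sum_{t\in J}u_t(x)\frac{1-\gamma_t(x)}m\sum_i\alpha_{t,x,i}\,v_{t,h+1}(y_{x,i})\le\sum_{t\in J}u_t(x)P_xv_{t,h+1}.$$
The inequality also holds when $\ell=0$, since then $\gamma_t(x)=1$.

Put $M_h=\sum_{t\in J}\sum_{s,a}u_t(h,s,a)v_{t,h}(s)$ and $M_{H+1}=0$. Bellman's equations and the last display yield
$$M_h\ge\sum_{t\in J}\sum_{s,a}u_t(h,s,a)c_t(h,s,a)+M_{h+1}.$$
Therefore $\sum_{t\in J}\langle u_t,c_t\rangle\le M_1=\sum_{t\in J}C_t^\star$. A bad draw contributes at most $H|J|$, so $\mathbf{(A)}\le H|I|/T\le H$. ∎

### 4.4 Term (C): From Simulated to Real Episodes

This part does not use admissibility. It holds for every deterministic planner.

**Lemma 10.** *With probability at least $1-3\delta/4$, we have $\mathbf{(C)}\lesssim L^3H\sqrt{N|I|}$ for all $I$.*

We first reduce the comparison in one episode to one error per row. We then bound these errors and sum them over time.

**A potential.** Fix a profile, an episode $t$, and $\lambda\in[0,1/(2H)]$. Say that the real episode *halts at stage $h$* if the run accepted at stage $h$ halts at that stage. This notion serves only the analysis, as the learner keeps playing.

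Let $Z_h$ be $\lambda$ times the real loss from stage $h$ up to and including the first halting stage $h'\ge h$. If there is no such stage, let $Z_h$ be $\lambda$ times the whole remaining loss, plus $1/2$. Then $Z_h\in[0,1]$. The pair formed by the table and the state evolves as a Markov chain during the episode, so we may define
$$\Psi_h(Y,s)=-\ln\mathbb E\big[e^{-Z_h}\mid\text{table }Y\text{ and state }s\text{ at stage }h\big]\in[0,1].$$

For an entry $j=(x,i,b)$ at stage $h$, we write $j\in x$. Let $Y^{j\leftarrow s'}$ be the table $Y$ with this entry replaced by $s'$, and set
$$\Phi_j(Y)=-\ln\sum_{s'}P_x(s')\exp\big(-\Psi_{h+1}(Y^{j\leftarrow s'},s')\big)\in[0,1].$$
This quantity does not depend on $Y_j$.

Let $f_j(Y)$ be the probability that a run on $Y$ reads entry $j$. With $Y$ the table drawn at the start of the episode, the error of row $x$ is
$$\Delta_{t,x}=\mathbb E_{\sigma,\rho}\sum_{j\in x}f_j(Y)\big(\Phi_j(Y)-\Psi_{h+1}(Y,Y_j)\big).$$
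Finally, let $p_t(x)$ be the probability, given $\mathcal F_{t-1}$, that the real episode visits $x$.

**Lemma 11.** *For every episode $t$ and every $\lambda\in[0,1/(2H)]$,*
$$\lambda\big(C_t-\langle\bar q_t,c_t\rangle\big)+\tfrac12\langle\bar q_t,\gamma_t\rangle\le\frac{\lambda^2H^2}2+2\Big\langle p_t,\gamma_t+\frac L{m_t}\Big\rangle+\sum_x\Delta_{t,x}+\frac1T.\tag{5}$$

*Proof.* We bound $\mathbb E_{\sigma,\rho}\Psi_1(Y,s_1)$ from both sides.

*Upper bound.* Given $Y$, let $\mu_h(s)$ be the probability that a run is in state $s$ at stage $h$, and let $\mu(x)$ be the probability that it visits $x$. An accepted run has the law of a run conditioned on being in state $s$ at stage $h$. No run is accepted with probability $(1-\mu_h(s))^{NT}$, and $\mu(1-\mu)^{NT}\le1/(NT)$ for all $\mu\in[0,1]$.

Condition on the outcome of the acceptance step and apply Jensen's inequality to $-\ln$. All the resulting values lie in $[0,1]$. For $h<H$ we get
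$$\mu_h(s)\Psi_h(Y,s)\le\frac1{NT}+\sum_{x=(h,s,\cdot)}\Big(\lambda c_t(x)\mu(x)+\sum_{j\in x}f_j(Y)\Phi_j(Y)\Big).$$
For $h=H$, the same holds with the sum over $j$ replaced by $\mu(x)/2$. Moreover,
$$\sum_s\mu_{h+1}(s)\Psi_{h+1}(Y,s)=\sum_{x=(h,\cdot,\cdot)}\ \sum_{j\in x}f_j(Y)\Psi_{h+1}(Y,Y_j).$$
A run reaches stage $H$ with probability at most $1-\sum_x\mu(x)\gamma_t(x)$. Summing over $(h,s)$ and averaging over $Y$ therefore gives
$$\mathbb E_{\sigma,\rho}\Psi_1(Y,s_1)\le\lambda\langle\bar q_t,c_t\rangle+\tfrac12\big(1-\langle\bar q_t,\gamma_t\rangle\big)+\sum_x\Delta_{t,x}+\frac1T.$$

*Lower bound.* Let $X\in[0,H]$ be the total real loss of the episode. Then
$$e^{1/2-Z_1}\le e^{-\lambda X}+2\cdot\mathbf 1\{\text{some stage halts}\},\qquad e^{-\lambda X}\le1-\lambda X+\lambda^2H^2/2.$$
By Fact 2, a run that visits $x$ halts there with probability at most $\gamma_t(x)+L/m_t(x)$, whatever its selection. So the real episode halts with probability at most $\langle p_t,\gamma_t+L/m_t\rangle$. Using $-\ln u\ge1-u$, we obtain
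$$\mathbb E_{\sigma,\rho}\Psi_1(Y,s_1)\ge\tfrac12+\lambda C_t-\frac{\lambda^2H^2}2-2\Big\langle p_t,\gamma_t+\frac L{m_t}\Big\rangle.$$
The two bounds give (5). ∎

We will use $\lambda$ in the set $\mathcal G$ formed by $0$ and the numbers $\lambda_\tau=\frac1{2H}\min\{1,\sqrt{NL^6/\tau}\}$ for $\tau\in[T]$.

**Lemma 12.** *With probability at least $1-\delta/2$, there are numbers $\iota_z\ge0$ with $\sum_z\iota_z\lesssim NL^4$ such that, for all $t\in[T]$, all $\lambda\in\mathcal G$, and all cells $z=(x,\ell)$ active in episode $t$,*
$$\Delta_{t,x}\le6L(\iota_z+40)\,\frac{(1-\gamma_t(x))\,\bar q_t(x)}{m_t(x)}+194e^{-L}.\tag{6}$$

*Proof.* Fix a profile, $t$, $\lambda$, and a row $x$ at stage $h$. Write $m=m_t(x)$. For a table $Y$, put
$$\kappa(\omega)=(1-\gamma_t(x))\,q_t(Y[\omega])(x)\in[0,1],\qquad\bar\kappa=\mathbb E_\omega\kappa(\omega).$$
Then $\mathbb E_{\sigma,\rho}\bar\kappa=(1-\gamma_t(x))\bar q_t(x)$. Let $\alpha(\omega)$ be the weights at row $x$ of the plan for $Y[\omega]$. For $j=(x,i,b)$,
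$$f_j=\frac1m\mathbb E_\omega\big[\kappa(\omega)\alpha_i(\omega)\mathbf 1\{\omega_{x,i}=b\}\big].$$
In Steps 1 and 2, the data $D$ are fixed and $\mathbb E$ means $\mathbb E_{\sigma,\rho}$.

*Step 1: exchanging an entry with its spare.* Let $\xi_i$ be the spare of slot $i$, and define
$$f'_j=f_j(Y^{j\leftarrow\xi_i}),\qquad d_j=\Psi_{h+1}(Y^{j\leftarrow\xi_i},\xi_i)-\Phi_j(Y)\in[-1,1],\qquad g_j=-d_j+d_j^2/5.$$
The slot is uniformly permuted, so $(Y^{j\leftarrow\xi_i},\xi_i)$ has the same law as $(Y,Y_j)$. Since $\Phi_j$ does not depend on entry $j$, it follows that $\Delta_{t,x}=-\mathbb E\sum_{j\in x}f'_jd_j$.

With $w=\sqrt{f_j}-\sqrt{f'_j}$, we have
$$(f_j-f'_j)d_j=(2\sqrt{f_j}\,w-w^2)d_j\le f_jd_j^2/5+6w^2.$$
Therefore
$$\Delta_{t,x}\le\mathbb E\sum_{j\in x}f_jg_j+6\,\mathbb E\sum_{j\in x}\Big(\sqrt{f_j}-\sqrt{f'_j}\Big)^2.\tag{7}$$

*Step 2: stability of the reading probabilities.* Let $f_j^0$ be defined like $f_j$, with $\alpha_i$ replaced by $1$. Let $\bar\jmath=(x,i,3-b)$ be the other entry of the slot. The selections that contribute to $f^0_{\bar\jmath}$ do not use entry $j$, so $f^0_{\bar\jmath}$ is unchanged by the exchange. Thus $(f'_j,f^0_{\bar\jmath})$ has the law of $(f_j,f^0_{\bar\jmath})$, and
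$$\mathbb E\Big(\sqrt{f_j}-\sqrt{f'_j}\Big)^2\le4\,\mathbb E\Big(\sqrt{f_j}-\sqrt{f^0_{\bar\jmath}}\Big)^2\le8\,\mathbb E\Big[\Big(\sqrt{f_j}-\sqrt{f_j^0}\Big)^2+\Big(\sqrt{f_j^0}-\sqrt{f^0_{\bar\jmath}}\Big)^2\Big].$$

By the triangle inequality in $L^2(\omega)$ and Fact 2,
$$\sum_{j\in x}\Big(\sqrt{f_j}-\sqrt{f_j^0}\Big)^2\le\frac1m\mathbb E_\omega\Big[\kappa\sum_i(\sqrt{\alpha_i}-1)^2\Big]\le\frac{L\bar\kappa}m.$$

For the other sum, we may assume $\bar\kappa>0$. Let $\nu$ be the law on selections with density $\kappa/\bar\kappa\le1/\bar\kappa$, and let $\nu_i=\nu(\omega_{x,i}=1)$. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give
$$\sum_i(2\nu_i-1)^2\le2\,\mathrm{KL}(\nu\,\|\,\text{uniform})\le2\ln(1/\bar\kappa).$$
The two entries of slot $i$ have $f^0$ equal to $\bar\kappa\nu_i/m$ and $\bar\kappa(1-\nu_i)/m$. Also, $|\sqrt{\nu_i}-\sqrt{1-\nu_i}|\le|2\nu_i-1|$. Hence
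$$\sum_{j\in x}\Big(\sqrt{f_j^0}-\sqrt{f^0_{\bar\jmath}}\Big)^2\le\frac{4\bar\kappa}m\ln\frac1{\bar\kappa}\le\frac{4(L\bar\kappa+e^{-L})}m.$$
The last term of (7) is thus at most $240L\,\mathbb E[\bar\kappa]/m+192e^{-L}$.

*Step 3: concentration over the spares.* Define
$$G_{t,\lambda,x}=\frac m{6L\bar\kappa}\sum_{j\in x}f_jg_j,$$
with value $0$ if $\bar\kappa=0$, which is the case for dummy blocks. Now fix $\sigma$ and $\rho$, and let the data be random. Given the table, the spares of row $x$ are i.i.d. with law $P_x$, while $f_j$, $\Phi_j$ and $\bar\kappa$ are fixed.

By the definition of $\Phi_j$, the conditional mean of $e^{-d_j}$ is $1$. For $|d|\le1$ we have $e^{d^2/10}\le1+d^2/8\le\cosh(d/2)$. So $e^{g_j/2}\le(1+e^{-d_j})/2$, and $e^{g_j/2}$ has conditional mean at most $1$.

By Fact 2, $f_j+f_{\bar\jmath}\le3L\bar\kappa/m$. The contribution of a slot to $G_{t,\lambda,x}$ is therefore a convex combination of $g_j/2$, $g_{\bar\jmath}/2$ and $0$. Convexity of the exponential and independence of the spares give
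$$\mathbb E\big[\exp G_{t,\lambda,x}\mid Y\big]\le1.$$

*Step 4: all cells and all profiles.* For a cell $z=(x,\ell)$, let $G_z$ be the maximum of $G_{t,\lambda,x}$ over $\lambda\in\mathcal G$ and over the episodes in which $z$ is active under the fixed profile. Put $G_z=0$ if there are none. This is a function of $(D^\sigma,\rho)$. Since $T(T+1)\le e^L$, Step 3 verifies the hypothesis of Lemma 7.

Apply that lemma with $v=NL^3+\ln(2/\delta)$, and take a union bound using Fact 1. With probability at least $1-\delta/2$, every profile satisfies $\sum_z\iota_z\lesssim NL^4$. Finally, $\sum_jf_jg_j\le2$ always holds, so the definition of $\iota_z$ gives
$$\mathbb E_{\sigma,\rho}\sum_{j\in x}f_jg_j\le\frac{6L\iota_z}m\,\mathbb E_{\sigma,\rho}\bar\kappa+2e^{-L}.$$
Together with (7) and Step 2, this proves (6). ∎

For a cell $z=(x,\ell)$, write $m=2^\ell$ and let $\mathcal T_z$ be the set of episodes in which $z$ is active. Put $\beta_z=m\max_{t\in\mathcal T_z}\gamma_t(x)\in[1,m]$, with $\beta_z=1$ if $\mathcal T_z$ is empty.

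**Lemma 13.** *With probability at least $1-\delta/4$, every cell satisfies*
$$\sum_{t\in\mathcal T_z}p_t(x)\le24m+2L,\qquad\sum_{t\in\mathcal T_z}(1-\gamma_t(x))\bar q_t(x)\le400m\ell+2L,$$
$$\sum_{t\in\mathcal T_z}\gamma_t(x)\bar q_t(x)\ge100(\beta_z-1)-L.$$

*Proof.* Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. The exponentials of the partial sums of $X_t-2\bar X_t$ and of $\bar X_t/2-X_t$ are supermartingales. So each of the inequalities $\sum X_t\le2\sum\bar X_t+L$ and $\sum\bar X_t\le2\sum X_t+2L$ fails with probability at most $e^{-L}$.

We apply these inequalities to three counts made while $z$ is active.

- The real episodes visit $x$ at most $12m$ times, since that many visits complete the next block.
- The test runs visit $x$ at most $200m\ell$ times while $\gamma_t(x)<1$.
- If $\beta_z=2^k$, the test runs visited $x$ exactly $200m$ times at each rate $1/m,\dots,2^{k-1}/m$. Their visits, weighted by $\gamma_t(x)$, thus total at least $200(\beta_z-1)$.

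A union bound concludes, as $3NTe^{-L}\le\delta/4$. ∎

*Proof of Lemma 10.* Work on the events of Lemmas 12 and 13. The right-hand sides of (6) are nonnegative. By the second bound of Lemma 13, their sum over all episodes and rows is
$$\lesssim L^2\sum_z(\iota_z+40)+1\lesssim NL^6.$$
The other two bounds of Lemma 13 give
$$\sum_{t\le T}\Big\langle p_t,\gamma_t+\frac L{m_t}\Big\rangle\le24\sum_z\beta_z+O(NL^3),\qquad\sum_{t\le T}\langle\bar q_t,\gamma_t\rangle\ge100\sum_z\beta_z-O(NL^2).$$
Sum (5) over $[T]$ with $\lambda=0$. We obtain $50\sum_z\beta_z\le48\sum_z\beta_z+O(NL^6)$, so $\sum_z\beta_z\lesssim NL^6$.

Now sum (5) over $I$ with $\lambda=\lambda_{|I|}$. Extending the nonnegative error sums to $[T]$ gives
$$\lambda\,\mathbf{(C)}\le\lambda^2H^2|I|/2+O(NL^6).$$
This proves the lemma when $|I|\ge NL^6$. Otherwise, $\mathbf{(C)}\le H|I|\le L^3H\sqrt{N|I|}$. ∎

## 5 Conclusion and Limitations

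With full information and an oblivious adversary, the minimax dynamic regret is, up to logarithms, the sum of two known quantities. One is the regret of learning a stochastic MDP. The other is the regret of tracking changing policies when the transitions are known. A single algorithm attains this sum on all intervals at once.

**Limitations.** With the strategy of Appendix A, `SPLICE` solves polynomially many convex programs per episode, which we assume are solved exactly. It is much more expensive than dynamic programming. Its actions depend on the earlier transitions of the current episode, and we do not know whether Markov policies chosen before each episode can achieve Theorem 4. The proof uses obliviousness in terms $\mathbf{(A)}$ and $\mathbf{(C)}$. We have not optimized the factor $L^3$, and we have not treated path lengths measured between occupancy measures.

## Appendix A. Term (B): An Admissible Strategy

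We combine the tracking analysis of mirror descent (Herbster and Warmuth, 2001; Zhao et al., 2022) with the aggregation rule of Daniely et al. (2015).

**Experts.** Let $\psi(q)=\sum_x(q(x)+\frac1{SA})\ln(q(x)+\frac1{SA})$, with Bregman divergence $B_\psi$. On $\mathcal Q$, the shifted vector has mass at most $2H$. So $\psi$ is $1/(2H)$-strongly convex for the $\ell_1$ norm. Also $\|\nabla\psi\|_\infty\le L$, which implies
$$B_\psi(u,q)\le4LH,\qquad|B_\psi(u,q)-B_\psi(u',q)|\le2L\|u-u'\|_1.$$

For each interval $J\subseteq[T]$ and each $\eta\in\{1/T,2/T,\dots,1\}$, an expert $k=(J,\eta)$ is awake during $J$. It starts from the minimizer of $\psi$ on $\mathcal Q$ and updates
$$q^k_{t+1}=\arg\min_{q\in\mathcal Q}\big\{\eta\langle q,c_t\rangle+B_\psi(q,q_t^k)\big\}.$$
The one-step inequality for mirror descent reads $\eta\langle q^k_t-u_t,c_t\rangle\le B_\psi(u_t,q^k_t)-B_\psi(u_t,q^k_{t+1})+\eta^2H$. Let $\Gamma$ be the $\ell_1$ path length of $(u_t)$ in $J$. Summing gives
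$$\sum_{t\in J}\langle q_t^k-u_t,c_t\rangle\le\frac{4L(H+\Gamma)}\eta+\eta H|J|.$$
The number $\sqrt{(H+\Gamma)/(H|J|)}$ lies in $[T^{-1/2},\sqrt2]$, so some $\eta$ in the grid is within a factor $2$ of it. The corresponding expert satisfies the bound of Definition 3 on $J$.

**Aggregation.** Give expert $k=(J,\eta)$ the rate $\epsilon_k=1/(2\sqrt{|J|})$ and the initial weight $w_k=1$. In round $t$, play the average $q_t$ of the awake experts with weights proportional to $\epsilon_kw_k$. Then multiply each awake weight $w_k$ by $1+\epsilon_k\langle q_t-q_t^k,c_t\rangle/H$.

This update preserves the total weight, which is at most $T^3$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\sum_{t\in J}\langle q_t-q_t^k,c_t\rangle\le H\Big(\frac{3\ln T}{\epsilon_k}+\epsilon_k|J|\Big)\lesssim LH\sqrt{|J|}.$$
Adding the two bounds shows that the strategy is admissible. ∎

## Appendix B. Term (A): Proof of Lemma 9

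If $\mu=0$, take $\alpha=(1,\dots,1)$. Otherwise rescale so that $\mu=1$. Let $\theta^\star$ maximize $F(\theta)=\prod_i(1-\theta+\theta X_i)$ on $[0,1]$. Since $F(\theta^\star)\ge F(0)=1$, the weights $\alpha_i=1/(1-\theta^\star+\theta^\star X_i)$ are finite and positive.

Put $g=(\ln F)'(\theta^\star)=\sum_i\alpha_i(X_i-1)$. Optimality gives $\theta^\star g\ge0$ and $(1-\theta^\star)g\le0$. Hence
$$\sum_i\alpha_i=m-\theta^\star g\le m,\qquad\sum_i\alpha_iX_i=m+(1-\theta^\star)g\le m.$$

It remains to bound $\prod_i\alpha_i=1/F(\theta^\star)$ from below. Let $E_k$ be the $k$-th elementary symmetric polynomial of the $X_i$, which has mean $\binom mk$. For all $\theta\in[0,1]$,
$$F(\theta)=\sum_{k=0}^mE_k\theta^k(1-\theta)^{m-k}\le\sum_{k=0}^mE_k\Big/\binom mk.$$
The right-hand side has mean $m+1$. By Markov's inequality, $F(\theta^\star)\le e^L$ with probability at least $1-(m+1)e^{-L}$. ∎

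## Appendix C. Term (C): Proof of Lemma 7

We use Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9) in the following form. Let $\sigma$ be uniform on a discrete cube. Independently for each coordinate, let $\sigma'$ copy $\sigma$ with probability $\eta$ and be redrawn uniformly otherwise. Then every real function $\phi$ satisfies $\mathbb E[\phi(\sigma)\phi(\sigma')]\le\|\phi\|_{1+\eta}^2$.

Set $\eta=1/(2L)$. Let $U\subseteq[n]$ contain each index independently with probability $\eta$, and let $\zeta$ be uniform on $\{0,1\}^n$. Both are independent of each other and of everything else. For $z\in U$, define
$$F_z=\mathbb E_{\sigma,\rho}\big[\exp G_z(D^\sigma,\rho)\ \big|\ \sigma_z\ne\zeta_z,\ \ \sigma_{z'}=\zeta_{z'}\text{ for all }z'\in U\setminus\{z\}\big].$$

*Part 1: independence.* Fix $U$, $\zeta$, and all the data except the variables $D_z^{1-\zeta_z}$ for $z\in U$. Among these variables, $F_z$ depends only on the one with index $z$. The $F_z$ are thus conditionally independent, with means at most $e^L$. It follows that
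$$\mathbb E\prod_{z\in U}(1+e^{-L}F_z)\le\mathbb E\,2^{|U|}\le e^{\eta n}.$$
By the inequalities of Jensen and Markov, with probability at least $1-e^{-v}$ over $D$,
$$\mathbb E_{U,\zeta}\sum_{z\in U}\ln(1+e^{-L}F_z)\le\eta n+v.\tag{8}$$

*Part 2: each quantile contributes to (8).* Fix $D$ and an index $z$ with $\iota_z>0$. Then $\mathbb P_{\sigma,\rho}(G_z\ge\iota_z)\ge e^{-L}$. So for some $b\in\{0,1\}$, the function
$$\phi(\sigma_{-z})=\mathbb P_\rho\big(G_z(D^\sigma,\rho)\ge\iota_z\big),\qquad\text{with }\sigma_z=b,$$
has mean $\mu\ge e^{-L}$.

Let $W$ be the average of $\phi$ over the $\sigma_{-z}$ that agree with $\zeta$ on $U\setminus\{z\}$. Then $\mathbb EW=\mu$. Two conditionally independent draws from this subcube form a pair as in Bonami's inequality. Since $0\le\phi\le1$,
$$\mathbb EW^2\le\mu^{2/(1+\eta)}\le\mu^{2-2\eta}\le e\mu^2.$$
The Paley–Zygmund inequality gives $\mathbb P(W\ge\mu/2)\ge1/(4e)$.

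The event $\{z\in U,\ \zeta_z\ne b\}$ has probability $\eta/2$ and is independent of $W$. When it occurs and $W\ge\mu/2$, we have $F_z\ge e^{\iota_z-L}/2$. In that case $\ln(1+e^{-L}F_z)\ge(\iota_z-3L)_+$. All terms in (8) are nonnegative, so
$$\frac\eta{8e}\sum_z(\iota_z-3L)_+\le\eta n+v.$$
Therefore $\sum_z\iota_z\le3Ln+8en+16eLv\le44L(n+v)$. ∎
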